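# On the Number of Layers Needed to Compensate for Limited Precision Weights in Smooth Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** - It has long been suggested that a network can make up for coarse weights by using more layers. This paper shows that, for the logistic, softplus and SiLU activations, two additional layers are enough at every accuracy. Consider a network on $[-1,1]^n$ with $L$ hidden layers, width $N$ and real parameters in $[-B,B]$, $B\ge1$. It is uniformly within $\varepsilon$ of a network with $L+2$ hidden layers whose weights and biases all lie in $\{-1,0,1\}$. The new width is $NB$ times a polynomial in $L\log(2NB)+\log(1/\varepsilon)$. No scale factors are used, but the signals remain real. The same holds for tanh if biases $\pm2$ are allowed. With these weights, two hidden layers classify any $m$ patterns in the cube whose classes are at distance $\delta$, using a width polynomial in $m$, $n$ and $\log(1/\delta)$. One hidden layer does not suffice. For ReLU or threshold units with finitely many parameter values, fixed depth forces a worst-case width of at least a power of $1/\varepsilon$ or $1/\delta$. Bounds on the number of bits are also given.

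**Keywords** - neural networks, integer weights, number of layers, noise shaping, classification problems, number of bits.

## 1. Introduction

A connection of weight $-1$, $0$ or $1$ needs no multiplier and almost no memory. This makes such weights attractive in hardware, and makes it important to know what they cost in expressive power. [Draghici, 1997] and [Draghici, 2002] studied this for threshold units, relating the range of the integer weights to the distance between the classes. [Draghici, 1997] also took up a suggestion which Khan had drawn from experiments (see [Khan, 1996a]): additional layers may restore the lost power. That paper asked how many layers this would take and how large the network would be. In a layered threshold network no number of layers is enough, because the first layer has only finitely many hyperplanes at its disposal. The question therefore concerns units with a continuous output.

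Several partial answers are known. [Khan, 1996b] obtains universal approximation in one variable with weights in $\{-1,0,1\}$, but keeps real biases. For Boolean inputs, one extra layer removes the large weights of a threshold circuit [Goldmann, 1992], and differences of sigmoids with real biases can simulate large weights [Li, 2026]. Smooth networks of fixed depth approximate analytic functions at an exponential rate [Mhaskar, 1996; De Ryck, 2021], but with real weights which grow with the accuracy.

When all parameters come from a fixed finite set, the efficient constructions known to us let the depth grow with the accuracy. This is true of the quantized ReLU networks of [Ding, 2019], the depth-precision trade-off of [Ou, 2024] and the residual systems of [Soltanalian, 2026]. It is also true of the one-bit networks of [Güntürk, 2021], which are closest to ours in method, since they use noise shaping.

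Must the depth grow? We show that for the usual smooth activations it need not. Two extra layers replace all the precision of a network with bounded weights, and the accuracy enters the width only through a power of $\log(1/\varepsilon)$ (Proposition 1). Two hidden layers, but not one, solve every finite classification problem in the cube (Proposition 2). An elementary count shows that these rates are impossible for piecewise polynomial activations (Proposition 3). For the logistic and tanh activations, about four layers per original layer bring the cost of each weight down to the order of the number of bits it carries, apart from an overhead per neuron (Proposition 4).

## 2. Theoretical results on the exchange of precision for layers

A network of *depth* $L$ has $L$ hidden layers followed by an affine output layer. Each hidden layer computes $\sigma(Ay+c)$ from the preceding layer $y$ only. The argument of $\sigma$ is the *net input* of a neuron. The *width* is the size of the largest layer, inputs and outputs included. Inputs lie in $[-1,1]^n$, and errors are uniform over this cube and over the outputs. We write $\log$ for the logarithm to base 2.

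A *$p$-network* has all its weights in $\{-1,0,1\}$ and integer biases in $[-p,p]$. A *ternary combination* is a linear combination with coefficients in $\{-1,0,1\}$. Unless stated otherwise, $C$ and $c$ are positive constants which depend only on $\sigma$ and $p$ and may change from line to line.

The pair $(\sigma,p)$ is *admissible* if it satisfies the following three conditions.

**(A)** $\sigma$ is real on $\mathbb R$ and holomorphic in a strip $|\mathrm{Im}\,z|<2\rho$, where $0<\rho\le1/2$. In this strip,
$$|\sigma(z)-\sigma_-|\le Ce^{-c|\mathrm{Re}\,z|}\quad(\mathrm{Re}\,z\le0),\qquad |\sigma(z)-\sigma_+(z)|\le Ce^{-c|\mathrm{Re}\,z|}\quad(\mathrm{Re}\,z\ge0).$$
Here either $\sigma_-$ and $\sigma_+$ are distinct constants (*step type*), or $\sigma_-=0$ and $\sigma_+(z)=z$ (*ramp type*).

**(B)** $\sigma'>0$ on $[-1,1]$.

**(C)** There are integer combinations $t_1,t_2$ of the numbers $\sigma(-p),\dots,\sigma(p)$ such that $|kt_1+k't_2|\ge c(|k|+|k'|)^{-C}$ for all integers $k,k'$, not both zero.

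The following pairs are admissible.

| activation | $\sigma(v)$ | $p$ | $t_1$ | $t_2$ |
|---|---|---|---|---|
| logistic | $1/(1+e^{-v})$ | 1 | $2\sigma(0)=1$ | $\sigma(1)=e/(1+e)$ |
| softplus | $\ln(1+e^v)$ | 1 | $\sigma(1)-\sigma(-1)=1$ | $\sigma(0)=\ln2$ |
| SiLU | $v/(1+e^{-v})$ | 1 | $\sigma(1)-\sigma(-1)=1$ | $\sigma(1)=e/(1+e)$ |
| tanh | $\tanh v$ | 2 | $\tanh1$ | $\tanh2$ |

Conditions (A) and (B) are immediate from the formulas. Condition (C) follows, after clearing denominators, from a result of [Mahler, 1932]: a nonzero integer polynomial of bounded degree, with coefficients of modulus at most $H$, has modulus at least $cH^{-C}$ at $e$ and at $\ln2$.

### Proposition 1

*Let $(\sigma,p)$ be admissible. Let $f$ be a network of depth $L\ge1$ and width $N$, with real weights and biases in $[-B,B]$, $B\ge1$. Let $0<\varepsilon\le1/2$ and*
$$b=L\log(2NB)+\log(1/\varepsilon).$$
*Then $f$ is within $\varepsilon$ of a $p$-network of depth $L+2$ and width at most $NB\,b^C$.*

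We shall replace each neuron by a *bank* of neurons, from which any multiple of its output, with coefficient in $[-1,1]$, can be read off with ternary weights. Lemma 2 builds banks for the inputs from integer parameters alone, which takes the two extra layers. Lemma 4 builds banks for the hidden neurons. These need real parameters, but the preceding banks supply them, so no further layers are spent.

Throughout, $P$ is an integer, sufficiently large in terms of $\sigma$ and $p$. A function $F$ is *$P$-regular* on a compact interval $I\subset[-P,P]$ if it is holomorphic and bounded by $P$ in the complex $1/P$-neighbourhood of $I$, and real at real points.

Put $s=\sigma$ for the step type and $s(z)=\sigma(z)-\sigma(z-1)$ for the ramp type. We use two *kernels*, $s'$ and $\varphi(z)=s(z+1)-s(z)$. By (A) and Cauchy's estimate, both are bounded by $Ce^{-c|\mathrm{Re}\,z|}$ on $|\mathrm{Im}\,z|\le\rho$, and both have a nonzero integral over $\mathbb R$. For the same reason $\sigma$ is Lipschitz on $\mathbb R$.

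Two standard tools are needed. The first is a *cutoff* (see [Hörmander, 1983]). Given an interval $I$, a radius $d>0$ and an integer $r\ge1$, convolve the indicator of the $d/2$-neighbourhood of $I$ with $r+1$ centred uniform densities of width $d/(r+1)$. The result $\chi$ takes values in $[0,1]$, equals 1 on $I$ and vanishes at distance $d$ or more from $I$. It satisfies $|\chi^{(j)}|\le(4r/d)^j$ for $j\le r$. If $F$ is holomorphic and bounded by $A$ in the $2d$-neighbourhood of $I$, then Cauchy's estimate and Leibniz's rule give
$$|(\chi F)^{(r)}|\le A(5r/d)^r.\tag{1}$$

The second is the trapezoidal rule [Trefethen, 2014]. Let $\Phi$ be holomorphic near the strip $|\mathrm{Im}\,z|\le a$ and satisfy $|\Phi(z)|\le Ae^{-c|\mathrm{Re}\,z-w|}$ there, for some real $w$. Then for $0<h\le a$,
$$\Big|h\sum_{j\in\mathbb Z}\Phi(jh)-\int_{\mathbb R}\Phi\Big|\le CAe^{-2\pi a/h}.\tag{2}$$

**Lemma 1.** *Let $\kappa$ be one of the two kernels. There are an integer $\Lambda$ and numbers $A,T$, all in $[1,P^C]$, with the following property. For every $F$ which is $P$-regular on an interval $I$, there are a cutoff $\chi$ equal to 1 on $I$ and an entire function $G$, real on $\mathbb R$, such that:*

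- *$|G|\le A$ on $|\mathrm{Im}\,z|\le1$;*
- *$|G(y)|\le e^{-2P}$ for real $y$ with $|y|\ge T$;*
- *$|(\chi F)(v)-(\kappa*G)(\Lambda v)|\le e^{-2P}$ for all real $v$.*

**Proof.** Let $r=3P$. The Fourier transform $\hat\kappa$ is holomorphic near 0, and $\hat\kappa(0)\ne0$. Fix $\omega\in(0,1]$ such that $1/\hat\kappa$ is holomorphic and bounded in the disc $|\xi|<3\omega$.

Take the cutoff $\chi$ of $I$ with radius $1/(2P)$. Put $\Lambda=\lceil10ePr/\omega\rceil$ and $E(y)=(\chi F)(y/\Lambda)$. Then $E$ is supported in $[-2P\Lambda,2P\Lambda]$, and by (1),
$$\|E\|_1\le4P^2\Lambda,\qquad|\hat E(\xi)|\le4P^2\Lambda\Big(\frac{\omega}{e|\xi|}\Big)^r.$$

Let $\chi_0$ be the cutoff of $[-\omega,\omega]$ with radius $\omega$, and define
$$D(z)=\frac1{2\pi}\int\frac{\chi_0(\xi)}{\hat\kappa(\xi)}e^{i\xi z}\,d\xi,\qquad G=D*E.$$
The function $D$ is entire, real on $\mathbb R$ and bounded by $C$ on $|\mathrm{Im}\,z|\le1$. This gives the first claim with $A=CP^2\Lambda$.

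By (1) and $r$ integrations by parts, $|D(y)|\le(C_1r/|y|)^r$ for real $y$. Hence $|G(y)|\le4P^2\Lambda e^{-r}$ for $|y|\ge T=2P\Lambda+eC_1r$, which gives the second claim.

Finally, $\kappa*G$ has Fourier transform $\chi_0\hat E$. Therefore
$$|E-\kappa*G|\le\int_{|\xi|\ge\omega}|\hat E|\le CP^2\Lambda e^{-r}\le e^{-2P}.$$
QED.

**Lemma 2.** *There is a list, depending only on $P$, of at most $P^C$ functions*
$$\sigma(\lambda v+kt_1+k't_2+\beta),$$
*repetitions allowed, where $\lambda,k,k'$ are integers of modulus at most $P^C$ and $\beta\in\{-1,0,1\}$, with the following property. Every $F$ which is $P$-regular on an interval $I$ is within $e^{-P}$, on $I$, of a ternary combination of the list.*

**Proof.** Let $r=3P$. Dirichlet's approximation theorem, applied to $t_2/t_1$, gives integers $k,k'$, not both zero and of modulus at most $Cr^2$, with $|kt_1+k't_2|\le\rho/(3r^2)$. By (C), the number $h=|kt_1+k't_2|$ satisfies
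$$P^{-C}\le h\le\rho/(3r^2).\tag{3}$$

Apply Lemma 1 with $\kappa=\varphi$. For $v\in I$, put
$$w=\Lambda v,\qquad \varphi_j=\varphi(w-jh),\qquad y_j=hG(jh),\qquad J=\lceil(P\Lambda+P^2)/h\rceil.$$
If $|j|>J$, then $|w-jh|\ge P^2$. Applying (2) to $G(z)\varphi(w-z)$ and dropping these terms, we get
$$\Big|F(v)-\sum_{|j|\le J}y_j\varphi_j\Big|\le e^{-2P}+P^Ce^{-cP^2}.$$

It remains to round the $y_j$ to integers. We use sigma-delta noise shaping [Daubechies, 2003], with the quadratically spaced filter of [Güntürk, 2003]. For $0\le i<r$, let
$$\nu_i=1+i^2,\qquad\ell_i=\prod_{l\ne i}\frac{\nu_l}{\nu_l-\nu_i}.$$
The $\ell_i$ are the Lagrange weights which extrapolate from the nodes $\nu_i$ to 0.

Since $\prod_{l\ge1}(1+l^{-2})<4$, we have $\prod_l\nu_l\le4((r-1)!)^2$. The product $\prod_{l\ne i}|l^2-i^2|$ equals $((r-1)!)^2$ for $i=0$ and $(r-1-i)!\,(r-1+i)!/2$ for $i\ge1$. It is thus at least $((r-1)!)^2/2$. It follows that $|\ell_i|\le8/(1+i^2)$ and $\sum|\ell_i|\le18$.

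The interpolation remainder formula, Cauchy's estimate and (3) give, for every $j$,
$$\Big|\varphi_j-\sum_i\ell_i\varphi_{j+\nu_i}\Big|\le C(h/\rho)^r\prod_i\nu_i\le C3^{-r}.\tag{4}$$

Set $\zeta_j=0$ for $j<-J$. For $j=-J,\dots,J$ in turn, write
$$y_j+\sum_i\ell_i\zeta_{j-\nu_i}=q_j+\zeta_j,\qquad q_j\in\mathbb Z,\quad|\zeta_j|\le\tfrac12.$$
The $q_j$ do not depend on $v$, and $|q_j|\le A+10$. Moreover,
$$\sum_{|j|\le J}(y_j-q_j)\varphi_j=\sum_{|j|\le J}\zeta_j\Big(\varphi_j-\sum_{i:\,j+\nu_i\le J}\ell_i\varphi_{j+\nu_i}\Big).$$
Each bracket differs from the expression in (4) by at most $Ce^{-cP^2}$. The sum is therefore at most $P^C3^{-r}$ in modulus, and $|F(v)-\sum q_j\varphi_j|\le e^{-P}$.

Each $\varphi_j$ is a combination of the three functions $\sigma(\Lambda v-jh+\beta)$, with integer coefficients of modulus at most 2. For $|j|\le J$, put each of these functions in the list $\lceil2A+20\rceil$ times. QED.

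The cost in Lemma 2 grows with the length of the interval, and the net input of a hidden neuron can have a very large range. The next lemma holds on the whole line. It keeps the amplitudes equal to $\pm1$ and encodes the function in the positions of the steps, as in pulse-position modulation.

**Lemma 3.** *Let $F:\mathbb R\to\mathbb R$ be $P$-regular on $I$, with $|F|\le\eta$ outside $I$. Then, on all of $\mathbb R$, $F$ is within $\eta+e^{-P}$ of a sum of at most $P^C$ terms $\pm\sigma(\lambda v+\theta)$, where $\lambda,\theta$ are real and of modulus at most $P^C$.*

**Proof.** Apply Lemma 1 with $\kappa=s'$, and note that $|F-\chi F|\le\eta$. Put $h=\rho/(4AP)$.

We have $|G'|\le2A$ on $|\mathrm{Im}\,z|\le1/2$. Hence, for $|\mathrm{Im}\,t|<3\rho/4$, the map $\theta\mapsto t-hG(\theta)$ is a contraction of the disc $|\theta-t|\le hA$. Its fixed point $\theta(t)$ is holomorphic in $t$, being a uniform limit of iterates. On $\mathbb R$, the function $\theta$ is the inverse of the increasing bijection $y\mapsto y+hG(y)$.

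For real $w$, define
$$\Phi(t)=s(w-\theta(t))-s(w-t)=\int_{\theta(t)}^ts'(w-y)\,dy.$$
Then
$$|\Phi(t)|\le Ch\,|G(\theta(t))|\,e^{-c|w-\mathrm{Re}\,t|}.\tag{5}$$
For real $t$ and $y$, the inequality $\theta(t)\le y$ is equivalent to $t\le y+hG(y)$. By Fubini's theorem,
$$\int\Phi=\int s'(w-y)\int\big(\mathbf 1_{t\le y+hG(y)}-\mathbf 1_{t\le y}\big)\,dt\,dy=h\,(s'*G)(w).$$
Now (2), with $a=\rho/2$, gives
$$\Big|\sum_j\Phi(jh)-(s'*G)(w)\Big|\le CAe^{-4\pi AP}\le e^{-2P}.$$

If $|jh|>T+1$, then $|\theta(jh)|\ge T$. By (5), these terms contribute at most $Ce^{-2P}$ in total, whatever the value of $w$. At most $P^C$ terms remain. With $w=\Lambda v$, each is a signed sum of at most four functions of the required form. QED.

**Lemma 4.** *There is a list, depending only on $P$, of at most $P^C$ functions $\sigma(\lambda_jv+\theta_j)$, where $\lambda_j,\theta_j$ are real and of modulus at most $P^C$, with the following property. For all $a,\gamma\in[-1,1]$, the function $a\sigma(v)+\gamma$ is within $e^{-P}$, on $|v|\le e^P$, of a ternary combination of the list.*

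**Proof.** First fix $a\in[0,1]$. For the ramp type, put $\psi(v)=(1+a)\sigma(v)-\sigma((1+a)v)$ and $\gamma_0=0$. Then
$$a\sigma(v)=\psi(v)+\sigma((1+a)v)-\sigma(v).$$
For the step type, put $\psi(v)=a(\sigma(v)-\sigma(v/2))$ and $\gamma_0=\sigma(0)$. Then
$$a\sigma(v)=\sum_{l=0}^{4P-1}\psi(2^{-l}v)+a\sigma(2^{-4P}v),$$
and for $|v|\le e^P$ the last term is within $Ce^{-3P/2}$ of $a\gamma_0$.

In both cases the asymptotes cancel in $\psi$. Thus $|\psi(z)|\le Ce^{-c|\mathrm{Re}\,z|}$ for $|\mathrm{Im}\,z|<\rho$, uniformly in $a$. For a suitable integer $P'$ between $2P$ and $CP$, the function $\psi$ is $P'$-regular on $[-P',P']$ and at most $e^{-2P}$ in modulus outside. Lemma 3 approximates it within $2e^{-2P}$ on $\mathbb R$. We obtain a sum $S_a$ of at most $P^C$ terms $\pm\sigma(\lambda v+\theta)$ with
$$|a\sigma(v)-a\gamma_0-S_a(v)|\le Ce^{-3P/2}\qquad(|v|\le e^P).$$

Put in the list the terms of $S_a$ for $a=2^{-1},\dots,2^{-4P}$. Add the constants obtained by setting $v=0$ in the list of Lemma 2, taken with parameter $2P$. Their ternary combinations approximate every number in $[-2P,2P]$ within $e^{-2P}$.

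Any $a\in[-1,1]$ is within $2^{-4P}$ of a ternary combination $\tilde a$ of these powers of two. Take the same combination of the sums $S_{2^{-i}}$, and add an approximation of the constant $\gamma+\tilde a\gamma_0$. Since $|\sigma(v)|\le Ce^P$, the total error is at most $CPe^{-3P/2}\le e^{-P}$. QED.

### Proof of Proposition 1

Take $P=\lceil C_2b^2\rceil$, with $C_2$ large. Let the integer $K\le P^C$ bound the lengths and the coefficients of the lists in Lemmas 2 and 4, and put $R=\lceil2BK\rceil$. All net inputs of hidden neurons of $f$ have modulus at most $(CNB)^L\le e^P$.

A set of neurons in one layer is a *bank of error $\eta$* for a function $y(x)$ if every $ay+\gamma$ with $a,\gamma\in[-1,1]$ is within $\eta$ of a ternary combination of their outputs. Adding the contributions of several banks gives the following fact.

(∗) Suppose that a layer contains $R$ copies of a bank of error $\eta$ for each of at most $N$ functions $y_i$. Then every $\sum a_iy_i+\gamma$ with coefficients in $[-R,R]$ is within $NR\eta$ of a ternary combination of that layer.

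*Layers 1 and 2.* By (B), the restriction of $\sigma$ to $[-1,1]$ has an inverse $\tau$ on $I_0=\sigma([-1,1])$, and $\tau$ extends holomorphically to a neighbourhood of $I_0$. Hence $a\tau+\gamma$ is $P$-regular on $I_0$ for all $a,\gamma\in[-1,1]$.

Layer 1 contains $K$ copies of each neuron $u_i=\sigma(x_i)$. It also contains $CK$ copies of each constant neuron $\sigma(-p),\dots,\sigma(p)$, whose incoming weights are zero. An integer multiple of a signal is obtained by connecting to that many copies. Every function in the list of Lemma 2, evaluated at $u_i$, can therefore be realized exactly in layer 2, with weights and bias in $\{-1,0,1\}$.

These neurons form a bank of error $\eta_0=e^{-P}$ for $x_i=\tau(u_i)$. Layer 2 contains $R$ copies of this bank for each $i$.

*Layer $l+2$, for $1\le l\le L$.* Assume that layer $l+1$ contains $R$ copies of a bank of error $\eta_{l-1}$ for each node in layer $l-1$ of $f$, the inputs being layer 0. Consider a neuron in layer $l$ of $f$, with net input $v(x)$.

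For each member of the list of Lemma 4, $\lambda_jv+\theta_j$ is an affine function of layer $l-1$ of $f$, with coefficients in $[-R,R]$. By (∗), we can give a neuron in layer $l+2$ ternary weights and zero bias so that its net input is within $NR\eta_{l-1}$ of $\lambda_jv+\theta_j$. Since $\sigma$ is Lipschitz, these neurons form a bank for $\sigma(v)$ of error
$$\eta_l\le e^{-P}+CKNR\,\eta_{l-1}.$$
Layer $l+2$ contains $R$ copies of each such bank.

*Output layer.* A last use of (∗) gives each output of $f$ with error at most
$$NR\,\eta_L\le(CNBK^2)^{L+1}e^{-P}.$$
We have $(L+1)\ln(CNBK^2)+\ln(1/\varepsilon)\le Cb\ln P\le P$ when $C_2$ is large, so this error is at most $\varepsilon$. The width is at most $CNRK$, which is at most $NBb^C$ because $b\ge2$. QED.

We now turn to classification problems and to the smallest depth which solves them. A network *classifies* a set of patterns if its output is positive on one class and negative on the other.

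### Proposition 2

*Let $(\sigma,p)$ be admissible.*

*(i) Any $m\ge2$ patterns in $[-1,1]^n$, with Euclidean distance at least $\delta\in(0,1]$ between opposite classes, are classified by a $p$-network of depth 2 and width at most $(mn\log(2/\delta))^C$.*

*(ii) Let $f$ be real on $[-1,1]^n$, and holomorphic and bounded by 1 in the complex $d$-neighbourhood of this cube. For $0<\varepsilon\le1/2$, $f$ is within $\varepsilon$ of a $p$-network of depth 2 and width at most $C_{n,d}(\log(2/\varepsilon))^{n+C}$. Only the output weights depend on $f$.*

*(iii) Consider networks of depth 1 and any width, with integer parameters in $[-p,p]$. Every set of more than $(2p+1)^{n+1}+1$ patterns has a labelling which none of them classifies. For some $a\in[-1,1]$, they cannot approximate the single neuron $\sigma(ax_1)$ arbitrarily well.*

### Proof

Write $u=(\sigma(x_1),\dots,\sigma(x_n))$. Let $K$ be as above, for the value of $P$ chosen below. For an integer vector $k$, the list of Lemma 2 evaluated at $k\cdot u$ can be realized in layer 2. It suffices that layer 1 contain $K\|k\|_\infty$ copies of each $u_i$, together with the constant neurons.

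(i) By (B), the images $u,u'$ of two patterns from opposite classes differ in some coordinate by at least $\delta'=c\delta/\sqrt n$, where we take $c\le1$. Choose $k$ uniformly from $\{1,\dots,m^2\}^n$. Once the other entries of $k$ are fixed, at most one value of the entry in that coordinate gives $|k\cdot(u-u')|<\delta'/2$. There are at most $m^2/4$ pairs, so some $k$ avoids this event for all of them.

The projections $k\cdot u$ lie in $[-Z,Z]$, where $Z=Cnm^2\ge1$. Sort them, and let $z_1,z_2,\dots$ be the midpoints of the gaps across which the class changes. With the proper sign, the polynomial
$$F(z)=\pm\prod_l\frac{z-z_l}{3Z}$$
classifies the projections, and its modulus at each of them is at least $(\delta'/(12Z))^m$. It is bounded by 1 within distance 1 of $[-Z,Z]$. Apply Lemma 2 with $P>Z+m\ln(12Z/\delta')$.

(ii) The function $g(u)=f(\tau(u_1),\dots,\tau(u_n))$ is holomorphic and bounded by 1 in a neighbourhood of $I_0^n$ which does not depend on $f$. Multiply it by $\prod_i\chi(u_i)$, where $\chi$ is a cutoff of $I_0$ of order $r>n$ and small fixed radius. Expand the product in a Fourier series of period $\Theta=|I_0|+2$ in each variable.

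Apply (1) in the variable for which $|k_i|$ is largest. The Fourier coefficients then satisfy
$$|g_k|\le\min\{1,(C'r/\|k\|_\infty)^r\},\qquad C'=C'(n,d).$$
The terms with $\|k\|_\infty>M=\lceil3C'r\rceil$ add up to $O_n(M^n3^{-r})$. This is at most $\varepsilon/2$ for some $r=O_{n,d}(\log(2/\varepsilon))$.

Choose $P=O_{n,d}(\log(2/\varepsilon))$ such that $(2M+1)^ne^{-P}\le\varepsilon/2$, and such that $|k\cdot u|\le P$ on $I_0^n$ for all remaining $k$. Each function $\mathrm{Re}(g_ke^{2\pi iz/\Theta})$ of the real variable $z$ is $P$-regular on $[-P,P]$. Apply Lemma 2 to each of them, at $z=k\cdot u$.

(iii) All outputs lie in one vector space $V$ of dimension at most $(2p+1)^{n+1}+1$. On a larger set of patterns $x^{(j)}$, there is a nontrivial relation $\sum_jc_jg(x^{(j)})=0$ valid for all $g\in V$. A labelling which agrees with the signs of the nonzero $c_j$ cannot be realized.

The space $V$ is closed. If it contained $\sigma(ax_1)$ for all $|a|\le1$, it would contain the derivatives with respect to $a$ at 0, which are $\sigma^{(j)}(0)x_1^j$. Infinitely many of these are nonzero, because $\sigma$ is analytic and not a polynomial. This contradicts the finite dimension of $V$. QED.

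### Proposition 3

*Let $\sigma$ be piecewise polynomial with finitely many pieces, such as the ReLU or the threshold function. Fix a finite set $\Omega\subset\mathbb R$ and a depth $D$. There is a constant $C=C(\sigma,\Omega,D)$ with the following property. For $M\ge2$, consider all networks with one input, one output, depth at most $D$, width at most $M$ and parameters in $\Omega$.*

*(i) There are two points of $[-1,1]$, at distance at least $M^{-C}$, which none of these networks assigns to opposite classes.*

*(ii) If every one-neuron network with parameters in $[-1,1]$ is within $\varepsilon$ of one of them, then $M\ge\varepsilon^{-1/C}$.*

### Proof

Treat the value of $\sigma$ at a breakpoint as an additional constant piece, and replace each activation in a network by any one of its pieces. Every net input and output becomes an integer polynomial in $x$, the elements of $\Omega$ and the coefficients of the pieces. By induction on the layers, its degree is at most $C$ and the moduli of its coefficients add up to at most $M^C$. Hence all the resulting polynomials in $x$ belong to one set $\mathcal P$ of size at most $M^C$.

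There are at most $M^C$ points at which a nonconstant member of $\mathcal P$ equals zero or a breakpoint. Take a closed interval of length $M^{-C}$ in $[-1,1]$ which avoids them. By induction on the layers, each net input of each network agrees on this interval with a member of $\mathcal P$, and so stays within one piece of $\sigma$. Every output therefore has a constant sign on the interval. This proves (i).

The outputs take at most $M^C$ values at $x=1$, while the values of the one-neuron networks at $x=1$ cover $[-1,1]$. This proves (ii). QED.

## 3. Upper and lower bounds on the number of bits

The networks of Proposition 1 spend a power of $b$ connections on each original weight. With more layers, but still a number independent of $\varepsilon$, this cost becomes linear. We fix the wiring in advance, and count $\log3$ bits for every connection and $\log(2p+1)$ bits for every bias.

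### Proposition 4

*Let $(\sigma,p)$ be admissible, with $|\sigma|\le1$ on $\mathbb R$, as for the logistic function and tanh. Consider an architecture of depth $L$ and width $N$, with $S$ nodes and $W$ weights and biases. Let $\varepsilon$ and $b$ be as in Proposition 1, with $B=1$.*

*(i) There is a wiring of depth $4L+3$ such that every network on the given architecture, with parameters in $[-1,1]$, is within $\varepsilon$ of a $p$-network on this wiring, and*
$$\#\mathrm{bits}\le2W\big(\log(1/\varepsilon)+CL\log(2N)\big)+Sb^C.$$
*The factor 2 can be dropped if $\sigma(0)=0$.*

*(ii) Any fixed-length encoding which determines each map $x\mapsto\sigma(Ax)$, $A\in[-1,1]^{N\times N}$, within $\varepsilon$ has*
$$\#\mathrm{bits}\ge N^2\log(c/\varepsilon).$$

### Proof

(i) Regard the biases as weights from an additional node of constant value 1 in each layer. Fix an integer $H$, depending only on $\sigma$, so large that $\tau$ is holomorphic and bounded in the disc of radius $2/H$ about $\sigma(0)$, and that the real points of this disc lie in $I_0$. Then all the functions
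$$F_j(u)=\tau\big(\sigma(0)+3^{-j}\tau(u)/H\big),\qquad j\ge0,$$
are $P$-regular on $I_0$.

After each non-output node, with computed value $y\in[-1,1]$, insert three layers:

1. The first contains $K$ copies of $\sigma(y)$, together with the constant neurons.
2. The second contains the list of Lemma 2, evaluated at $\sigma(y)$.
3. The third contains a *digit neuron* for each $j=0,\dots,d$, whose net input is within $e^{-P}$ of $F_j(\sigma(y))$. The neuron for $j=0$ is repeated $H$ times.

The output of digit neuron $j$ is $\sigma(0)+3^{-j}y/H+O(e^{-P})$. If $\sigma(0)\ne0$, pair each digit neuron with a constant neuron $\sigma(0)$, which is always connected with the opposite weight.

For $a\in[-1,1]$, the balanced ternary expansion gives
$$\Big|Ha-q_0-\sum_{j=1}^dq_j3^{-j}\Big|\le3^{-d},$$
with an integer $q_0$ of modulus at most $H$ and with $q_1,\dots,q_d\in\{-1,0,1\}$. Take $P$ to be a sufficiently large constant multiple of $d$. Then $ay$ is delivered to the next node, with error at most $2\cdot3^{-d}$, through $2(H+d)$ connections. If $\sigma(0)=0$, then $H+d$ connections suffice.

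Each original hidden neuron remains a single neuron, so its computed value stays in $[-1,1]$. By induction on the layers, the output error is at most $(CN)^{L+1}3^{-d}$. Choose
$$d=\lceil\log_3(1/\varepsilon)+(L+1)\log_3(CN)\rceil.$$
The inserted layers have at most $b^C$ incoming connections and biases per original node. The depth is $3(L+1)+L$.

(ii) Evaluation at the unit vectors gives the numbers $\sigma(A_{ij})$. Let the entries of $A$ range over a grid of spacing $C\varepsilon$. By (B), this gives at least $(c/\varepsilon)^{N^2}$ maps which are pairwise more than $2\varepsilon$ apart, and these need distinct codes. QED.

For the maps in (ii) we have $W=N^2+O(N)$ and $S=3N$. For tanh, the ratio of the two bounds therefore tends to 1 as $N\to\infty$, provided that $\log N=o(\log(1/\varepsilon))$ and $\log(1/\varepsilon)\le N^c$.

## 4. Discussion

*The number of layers.* By Proposition 2(iii), at least one extra layer is needed when $L=1$. If $n$ and $B$ are fixed, one extra layer is also sufficient, for every $L$. Indeed, the neurons in the first layer of $f$ are then holomorphic and uniformly bounded in a fixed neighbourhood of the cube. Copies of the second layer of Proposition 2(ii) serve as banks of error $e^{-P}$ for them, and the proof of Proposition 1 continues from there. This gives depth $L+1$ and width $O_{n,B}(Nb^{2n+C})$. The second extra layer removes the dimension from the exponent. We do not know whether it is necessary for that purpose.

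*The width.* A $p$-network of depth 3 and width $M$ is described by $CM^2$ bits. By Proposition 4(ii), the width in Proposition 1 must therefore be at least $cN\sqrt{\log(1/\varepsilon)}$ in the worst case, for $L=1$ and small $\varepsilon$. Some power of $\log(1/\varepsilon)$ is thus unavoidable. The exponent given by our proof is large and has not been optimized.

The factor $B$ is also nearly necessary. A chain of $L$ tanh neurons, with all weights equal to $B$ and no biases, rises from 0 to at least $B2^{-L}$ on the interval $[0,B^{-L}]$. A tanh $p$-network with one input, depth $L+2$ and width $M$ has slope at most $M^{L+2}$. For $\varepsilon\le2^{-L-2}$, this forces $M\ge(B/2)^{(L+1)/(L+2)}$.

*The hypotheses.* In Proposition 1, condition (B) serves only to recover $x_i$ from the signal which feeds the first banks. Condition (C) serves only to give those banks a number $h$ satisfying (3), as an integer combination of constant neurons. In Lemma 4, any real $h$ satisfying (3) will do. One more initial layer provides both the signal and $h$ in two further cases:

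- For tanh with $p=1$, use the signal $\tanh(\tanh x_i)$ and $h=\tanh((k+1)t)-\tanh(kt)$, where $t=\tanh1$. This $h$ is of order $e^{-2kt}$.
- For GELU, which is $v$ times the standard normal distribution function and is of ramp type, use the signal $\sigma(\sigma(x_i+1))$ and $h=-\sigma(-k)$. This $h$ is of order $e^{-k^2/2}$. The integer $k$ is available because $\sigma(1)-\sigma(-1)=1$.

In both cases, the least $k\ge1$ which meets the upper bound in (3) also meets the lower bound. Proposition 1 therefore holds for tanh and GELU with depth $L+3$ and all parameters in $\{-1,0,1\}$.

*The signals.* Only the parameters have been quantized. In Proposition 1, rounding the output of every neuron to $O(b^2)$ binary places changes only the constants in the error estimate, but we make no claim for signals of fixed precision. In Proposition 2(i), the output margin can be exponentially small in $m$.

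## 5. Conclusions

For admissible smooth activations, layers do compensate for limited precision weights, and their number does not depend on the accuracy. On a bounded domain, two extra layers reproduce a network with bounded real parameters using weights in $\{-1,0,1\}$. At fixed depth, the cost in width is polylogarithmic. Two hidden layers are necessary and sufficient to solve all finite classification problems in the cube. The best exponent in the width, and the need for the second extra layer in high dimension, remain open.
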